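# Deterministic Pairs of Orthonormal Bases with a Restricted Isometry Property at Linear Sparsity for Partially Structured Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study sensing matrices formed by two orthonormal bases of $\mathbb C^m$, and signals with few nonzero coefficients in the first basis and many in the second. Kaplan, Pohl and Boche proved a restricted isometry property (RIP) for such signals with about $m^{29/40}$ nonzero entries, fewer than $m^{1/4}$ of which belong to the first basis. For every $\alpha<1/3$, every $\delta\in(0,1)$ and infinitely many $m$, we construct in deterministic polynomial time a pair of bases with isometry constant at most $\delta$ on all signals having at most $m^\alpha$ nonzero coefficients in the first basis and at most $c_0\delta^8m$ in the second. Here $c_0>0$ depends only on $\alpha$. For fixed $\delta$, the total sparsity thus has the optimal linear order. The classical moment estimate for character sums reaches this order only for $\alpha\le1/4$. For $1/3\le\alpha<1/2$ we allow $m^{3(1-\alpha)/2-\varepsilon}$ coefficients in the second basis, up to a constant factor.

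**Index Terms**—deterministic compressive sampling, pairs of orthonormal bases, structured sparsity, lossless expanders

## I. INTRODUCTION

*Compressive sampling* seeks to determine a sparse vector $\mathbf x$ from an underdetermined system $\mathbf y=\Phi\mathbf x$. Recovery is possible when $\Phi$ nearly preserves the norm of every sparse vector, which is the *restricted isometry property* (RIP) [1]. We consider matrices made of two orthonormal bases. After multiplication by a unitary matrix, any such matrix has the form $\Phi=[\mathbf U\mid\mathbf I_m]$ with $\mathbf U$ unitary.

**Definition 1:** The *restricted isometry constant* $\delta_{s_1,s_2}$ of $\Phi=[\mathbf U\mid\mathbf I_m]$ is the smallest $\delta$ such that

$$(1-\delta)\|\mathbf x\|_2^2\le\|\Phi\mathbf x\|_2^2\le(1+\delta)\|\mathbf x\|_2^2$$

for all $\mathbf x=(\mathbf x_1,\mathbf x_2)$ with $|\operatorname{supp}\mathbf x_1|\le s_1$ and $|\operatorname{supp}\mathbf x_2|\le s_2$. Since $\|\Phi\mathbf x\|_2^2=\|\mathbf x\|_2^2+2\operatorname{Re}\langle\mathbf U\mathbf x_1,\mathbf x_2\rangle$, we have

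$$\delta_{s_1,s_2}=\max_{|A|\le s_1,\ |B|\le s_2}\sigma_{\max}(\mathbf U_{B,A}).\tag{1}$$

Deterministic RIP matrices beyond sparsity $\sqrt m$ were first found by Bourgain et al. [2], with a very small gain in the exponent; see also [3]. Kümmerle and Mixon [4] recently reached $m^{2/3-o(1)}$ for arbitrary supports. For two bases, coherence arguments [5], [6] require $s_1s_2\lesssim m$.

Kaplan, Pohl and Boche [7] treated unbalanced supports for a pair of bases built from the Legendre symbol. Using an estimate of Karatsuba [8], they obtained the RIP at total sparsity about $m^{29/40}$, with fewer than $m^{1/4}$ entries in the smaller part. A direct use of Weil's bound gives more for their matrix, namely

$$s_2\lesssim\min\{m,\ m^{3/2}/s_1^{2}\}.\tag{2}$$

We record this in Proposition 1. It is the strongest bound we know of for unbalanced supports in a deterministic pair of bases. Cochrane [9] has shown that character sums over $A+B$ cannot attain their trivial bound once $|A|,|B|\ge10m^{2/5}$, but that result does not supply the cancellation needed in (1).

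This paper goes beyond (2) with a different pair of bases. Given $\alpha<1/2$ and $\varepsilon,\delta>0$, we obtain $\delta_{s_1,s_2}\le\delta$ for infinitely many $m$ and

$$s_1\le m^\alpha,\qquad s_2\le c_0\,\delta^8\min\{m,\ m^{3(1-\alpha)/2-\varepsilon}\},\tag{3}$$

with $c_0=c_0(\alpha,\varepsilon)>0$. At linear total sparsity, the exponent of $s_1$ thus rises from $1/4$ to any number below $1/3$. At the sparsity $m^{29/40}$ of [7], it rises to any number below $1/2$. The matrix is computed in deterministic polynomial time, which is the notion of explicitness used in [4].

The proof bounds a fourth moment of $\mathbf U\mathbf x_1$, as in the method of Davenport and Erdős [10]. We arrange that most terms of this moment vanish exactly whenever a certain hash function is nearly injective on the support. No single hash function works for all supports, so different groups of rows use different ones. The main difficulty is to assemble these groups into one unitary matrix while losing only a constant factor.

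The combination of hashing with mutually unbiased bases is inspired by Indyk [11]; see also [12]. Those papers construct one well-spread subspace. Composing such an embedding with an RIP matrix gives a rank-deficient block, whereas we need a basis in which every small set of columns spans a well-spread subspace. Our hash functions are adapted from Guruswami, Umans and Vadhan [13].

## II. PRELIMINARIES AND RELEVANT RESULTS

We write $\mathbf U_{B,A}$ for the submatrix with rows $B$ and columns $A$, and $[D]=\{1,\dots,D\}$. For functions on a finite set, $\|\cdot\|_{L^2}$, $\|\cdot\|_{L^4}$ and $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure. Vector norms $\|\cdot\|_2$ are not normalized.

*Characters and chirps:* Let $p$ be an odd prime, $q$ a power of $p$, and $\psi(z)=\exp(2\pi i\operatorname{Tr}(z)/p)$ for $z\in\mathbb F_q$. The transpose of an $\mathbb F_p$-linear map $L$ is defined by $\psi(La\cdot\xi)=\psi(a\cdot L^T\xi)$. On a space $V=\mathbb F_q^\nu$, the Fourier transform

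$$\mathcal Fg(b)=|V|^{-1/2}\sum_{\xi\in V}g(\xi)\psi(-b\cdot\xi)$$

is unitary. A *quadratic phase* on $V$ is a function $\exp(2\pi iQ/p)$, where $Q$ is a polynomial of degree at most two in the $\mathbb F_p$-coordinates. Examples are the chirps $\gamma_{d,z}(\xi)=\psi(d\,\xi\cdot\xi+z\cdot\xi)$ with $d\in\mathbb F_q$ and $z\in V$.

**Lemma 1:** *If $J$ is a set of at most $q^{\nu/2}$ pairs $(d,z)$, then $\|\sum_{j\in J}x_j\gamma_j\|_{L^2}^2\le2\sum_{j\in J}|x_j|^2$.*

*Proof:* Distinct chirps with the same $d$ are orthogonal. Otherwise their inner product is a normalized Gauss sum of modulus $q^{-\nu/2}$. Apply Gershgorin's theorem. ■

*Polynomials in random signs:* We use two standard facts.

**Theorem 2 (Bonami, see [14, Thm. 9.21]):** *If $X$ is a multilinear polynomial of degree at most $4$ in independent uniform signs, and $K\ge1$, then $(\mathbb E|X|^{2K})^{1/2K}\le(2K-1)^2(\mathbb E|X|^2)^{1/2}$.*

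Complex coefficients are covered by treating real and imaginary parts separately.

**Theorem 3 ([15]):** *For fixed $K$, one can list in time polynomial in $M$ a family of vectors in $\{\pm1\}^M$ such that the entries of a uniformly chosen member are $K$-wise independent uniform signs.*

*The Legendre matrix:* Let $m$ be an odd prime and $\chi$ the Legendre symbol. By [7, Eq. (8)], the matrix of [7] corresponds to a unitary $\mathbf U$ with entries $-1/m+\epsilon_m\chi(b-a)/\sqrt m$, where $|\epsilon_m|=1$. Weil's theorem [16, Thm. 5.41] states that $|\sum_b\chi(f(b))|\le3\sqrt m$ for every monic quartic $f$ that is not a square. The following computation is classical in substance [8], [10]. It gives (2) and already contains the range treated in [7].

**Proposition 1:** *The matrix of [7] satisfies*

$$\delta_{s_1,s_2}\le\Big(\frac{3s_2}{m}\Big)^{1/4}\Big(1+\frac{s_1^2}{\sqrt m}\Big)^{1/4}+\frac{\sqrt{s_1s_2}}m .$$

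*Proof:* Let $\mathbf x$ be an $s_1$-sparse unit vector and $S(b)=\sum_ax_a\chi(b-a)$. Expand $\sum_b|S(b)|^4$. Quadruples consisting of two equal pairs contribute at most $3m$. The others contribute at most $3\sqrt m\|\mathbf x\|_1^4\le3\sqrt m\,s_1^2$. Hölder's inequality on $B$ gives the first term, and the constant part of the entries gives the second. ■

## III. CONSTRUCTION OF THE SENSING MATRIX

Fix $0<\alpha<1/2$ and $0<\varepsilon<1/4$, and put $k=\lceil3/(1/2-\alpha)\rceil$. For integers $t,\ell\ge2$ let

$$n=k(t-1),\qquad r=\Big\lceil\frac{\alpha(kt+2)\ell}{\ell-1}\Big\rceil .$$

As $t,\ell\to\infty$, we have $n/(kt)\to1$ and $r/(kt)\to\alpha$. We may therefore fix $t$ and $\ell$ such that

$$n\ge2r,\qquad\frac{n-r}2-1\ge\Big(\frac{1-\alpha}2-\varepsilon\Big)(kt+2).\tag{4}$$

All these numbers depend only on $\alpha$ and $\varepsilon$. For an integer $D\ge2$ and a prime $p\ge D^2$, set

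$$q=p^\ell,\qquad h=p^{\ell-1},\qquad G=(\mathbb F_q^k)^t,\qquad m=Dq|G|.$$

Since $m\le q^{kt+2}$, our choices imply

$$m^\alpha\le h^r,\qquad m^\alpha\le|G|^{1/2},\qquad qDm^{\alpha/t}\le q^{\alpha k+3}\le q^{k/2}.\tag{5}$$

The matrix has three ingredients.

*A coarse family of projections:* For $a=(a_0,\dots,a_{t-1})\in G$ and $w\in[D]$, regarded as an element of $\mathbb F_p$, define

$$\rho_w(a)=(a_i-w^ia_0)_{1\le i<t}\in\mathbb F_q^n,\qquad P_w(a)=(\rho_w(a),a_0).$$

The map $P_w$ is invertible. The next lemma is an estimate of Loomis–Whitney type.

**Lemma 4:** *Every $S\subset G$ has subsets $S_w$, $w\in[D]$, with the following properties. Each element of $S$ is missing from at most $t-1$ of them, and each fibre of $\rho_w$ contains at most $M=D|S|^{1/t}$ elements of $S_w$.*

*Proof:* The kernel of $\rho_w$ is $K_w=\{(z,wz,\dots,w^{t-1}z):z\in\mathbb F_q^k\}$. Any $t$ of these subspaces are independent, by the Vandermonde determinant.

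Let $S'\subset S$ be nonempty. Call $w$ *heavy* at $a$ if $|(a+K_w)\cap S'|>M$. Suppose every point of $S'$ has at least $t$ heavy values. Starting from a fixed point, take $t$ steps. In each step choose the least heavy value $w$ not yet used, and move to any point of $(a+K_w)\cap S'$, where $a$ is the current point. There are more than $M^t$ such walks. By independence, a walk is determined by its endpoint and its sequence of values $w$. Hence $M^t<D^t|S'|$, a contradiction.

So some point of $S'$ has at most $t-1$ heavy values. Starting with $S'=S$, remove such points one at a time. Put a removed point into $S_w$ if $w$ is not heavy at the moment of its removal. Within one fibre, all elements of $S_w$ are still present when the first of them is removed, so there are at most $M$. ■

*A fine family of hash functions:* We use the expanders of [13] in their linear form [17], modified so that two hash functions together form an invertible map.

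**Lemma 5:** *One can compute in polynomial time invertible $\mathbb F_p$-linear maps*

$$O_y=(u_y,v_y):\mathbb F_q^n\to\mathbb F_q^r\times\mathbb F_q^{n-r},\qquad y\in\mathbb F_q,$$

*with the following property. Every $T\subset\mathbb F_q^n$ with $|T|\le h^r$ has subsets $T_y$ such that $u_y$ and $v_y$ are each injective on $T_y$, and each element of $T$ is missing from at most $2n^2\ell h$ of these subsets.*

*Proof:* Identify $\mathbb F_q^n$ with the polynomials $\phi=\sum_{j<n}\phi_jY^j$. Find a monic irreducible $\Pi\in\mathbb F_q[Y]$ of degree $n$ by exhaustive search, and let $\phi^{[i]}$ be the remainder of $\phi^{h^i}$ modulo $\Pi$. Put

$$\Gamma_j(\phi;Y)=\phi_j\,\Pi(Y)+\phi^{[j\bmod r]}(Y),\qquad0\le j<n.$$

Because $h$ is a power of $p$, the map $\phi\mapsto(\Gamma_j(\phi;y))_j$ is $\mathbb F_p$-linear. If it is invertible, we take it as $O_y$. Otherwise we call $y$ *singular*, let $O_y$ be the identity, and set $T_y=\emptyset$.

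The matrix of this map has order $n\ell$ over $\mathbb F_p$. Its entries are polynomials of degree at most $n$ in the $\mathbb F_p$-coordinates of $y$, and their part of degree $n$ represents multiplication by $y^n$. Its determinant is therefore a nonzero polynomial of degree $n^2\ell$. By the Schwartz–Zippel lemma, at most $n^2\ell q/p=n^2\ell h$ values of $y$ are singular.

Let $T'\subset T$ have $\kappa\ge1$ elements. Consider the block of coordinates $j_0,\dots,j_0+r-1$, where $j_0\in\{0,r\}$. Form the $\kappa\times\kappa$ matrix

$$\Big(\prod_{j<r}\Gamma_{j_0+j}(\phi;Y)^{i_j}\Big)_{\phi\in T',\ 0\le i<\kappa},$$

where the $i_j$ are the digits of $i$ in base $h$. Modulo $\Pi$, this is the Vandermonde matrix $(\phi^i)$ of distinct elements of the field $\mathbb F_q[Y]/(\Pi)$. Its determinant is thus a nonzero polynomial, of degree at most $\kappa rhn$.

Suppose the block takes $\kappa-\Delta_y$ distinct values on $T'$ at $Y=y$. Subtracting rows that agree at $y$ shows that $(Y-y)^{\Delta_y}$ divides the determinant. Hence $\sum_y\Delta_y\le\kappa rhn$. At most $2\Delta_y$ elements of $T'$ share their block value with another element. Summing over both blocks, we find some $\phi\in T'$ that has such a collision for at most $4rhn\le2n^2h$ values of $y$.

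Starting with $T'=T$, remove such elements one at a time. Put a removed element into $T_y$ if $y$ is not singular and the element has no collision at $y$ within the current $T'$. Both blocks are then injective on $T_y$. Each element is omitted at most $2n^2h+n^2\ell h\le2n^2\ell h$ times. ■

*A sign sequence:* Let $V=\mathbb F_q^{n-r}\times\mathbb F_q^k$. The following sequence takes the place of the Legendre symbol. It has to remain effective after multiplication by arbitrary quadratic phases.

**Lemma 6:** *For $p\ge p_0(\alpha,\varepsilon)$, one can compute in polynomial time a function $\mu:V\to\{\pm1\}$ with the following property. For all quadratic phases $g_1,\dots,g_4$ on $V$, the functions $\tilde g_i=\mathcal F(\mu g_i)$ satisfy*

$$\Big|\mathbb E\,\tilde g_1\tilde g_2\overline{\tilde g_3\tilde g_4}-\langle g_1,g_3\rangle\langle g_2,g_4\rangle-\langle g_1,g_4\rangle\langle g_2,g_3\rangle\Big|\le p|V|^{-1/2},\tag{6}$$

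*where $\mathbb E$ denotes the average over $V$.*

*Proof:* The average in (6) equals

$$|V|^{-2}\sum_{\xi_1+\xi_2=\xi_3+\xi_4}g_1(\xi_1)g_2(\xi_2)\overline{g_3(\xi_3)g_4(\xi_4)}\prod_{i=1}^4\mu(\xi_i).$$

The terms with $\{\xi_1,\xi_2\}=\{\xi_3,\xi_4\}$ give the two products in (6), up to an error of at most $1/|V|$. Let $X$ be the sum of the remaining terms.

In a remaining term, either the four points are distinct, or one point occurs twice and is the midpoint of the other two. Here we use that $p$ is odd. Thus $X$ is a multilinear polynomial of degree at most $4$ in the signs, and each monomial arises from at most $24$ terms. For independent uniform signs it follows that $\mathbb E_\mu|X|^2\le24/|V|$. Theorem 2 and Markov's inequality give

$$\Pr\big(|X|>\tfrac12p|V|^{-1/2}\big)\le(40K^2/p)^{2K}$$

for every integer $K\ge1$. Only the $2K$-th moment was used, so this also holds for $8K$-wise independent signs.

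Let $\nu=\dim_{\mathbb F_p}V$, which is fixed. There are at most $p^{4(\nu+1)^2}$ quadruples of quadratic phases. Take $K=3(\nu+1)^2$. For large $p$, a union bound shows that some member of the $8K$-wise independent family of Theorem 3 satisfies $|X|\le\frac12p|V|^{-1/2}$ for all quadruples. Testing every member against every quadruple takes polynomial time. The factor $\frac12$ leaves room for the error $1/|V|$ and for rounding. ■

*The matrix:* Index the columns by $(c,d,a)\in[D]\times\mathbb F_q\times G$ and the rows by $(w,y,\xi_1,b)\in[D]\times\mathbb F_q\times\mathbb F_q^r\times V$. Both sets have $m$ elements. Let $\omega=\exp(2\pi i/D)$. For $\mathbf x\in\mathbb C^m$ define successively

$$g_{w,d}(\xi)=\frac1{\sqrt D}\sum_{c,a}\omega^{wc}\,\mathbf x(c,d,a)\,\psi(c\,\xi\cdot\xi+a\cdot\xi),\tag{7}$$

$$g'_{w,y}(\xi_0,\zeta)=\frac1{\sqrt q}\sum_d\psi\big(d(y+\zeta\cdot\zeta)\big)\,g_{w,d}\big(P_w^T(\xi_0,\zeta)\big),\tag{8}$$

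$$g''_{w,y}(\xi_1,\xi_2,\zeta)=g'_{w,y}\big(O_y^T(\xi_1,\xi_2),\zeta\big),\tag{9}$$

$$f_{w,y}(\xi_1,\cdot)=\mathcal F\big(\mu\,g''_{w,y}(\xi_1,\cdot)\big).\tag{10}$$

Here $\xi\in G$, $\xi_0\in\mathbb F_q^n$, $\xi_1\in\mathbb F_q^r$ and $(\xi_2,\zeta)\in V$. Finally set

$$(\mathbf U\mathbf x)(w,y,\xi_1,b)=|G|^{-1/2}f_{w,y}(\xi_1,b),\qquad\Phi=[\mathbf U\mid\mathbf I_m].$$

**Proposition 2:** *The matrix $\mathbf U$ is unitary. Its entries can be computed deterministically in time polynomial in $m$ and the number of digits required.*

*Proof:* Step (7) is a Fourier transform in $a$, followed for each $(d,\xi)$ by a unitary $D\times D$ matrix. Step (8) is a permutation of the arguments, followed at each point by a unitary $q\times q$ matrix. Step (9) is a permutation, and (10) is a sign change followed by a Fourier transform. Hence $\sum_{w,y}\|f_{w,y}\|_{L^2}^2=\|\mathbf x\|_2^2$. The running time follows from Lemmas 5 and 6. ■

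## IV. AN RIP RESULT FOR STRUCTURED SPARSITY

The only structure we impose on a signal is a bound on the size of each half of its support. The positions and values of its entries are arbitrary.

**Theorem 7:** *Let $0<\alpha<1/2$ and $0<\varepsilon<1/4$, and put*

$$\beta=\min\{1,\ \tfrac32(1-\alpha)-\varepsilon\}.$$

*There are constants $C,c_0>0$ and an integer $N$, depending only on $\alpha$ and $\varepsilon$, such that the following holds. Let $0<\delta<1$ and $D=\lceil C\delta^{-2}\rceil$, and let $p\ge D^2$ be prime. Then the matrix $\Phi\in\mathbb C^{m\times2m}$ of Section III has $m=Dp^N$ and satisfies*

$$(1-\delta)\|\mathbf x\|_2^2\le\|\Phi\mathbf x\|_2^2\le(1+\delta)\|\mathbf x\|_2^2$$

*for every $\mathbf x=(\mathbf x_1,\mathbf x_2)$ with $|\operatorname{supp}\mathbf x_1|\le m^\alpha$ and $|\operatorname{supp}\mathbf x_2|\le c_0\delta^8m^\beta$.*

*Remark:* If $\alpha<1/3$ and $\varepsilon$ is small enough, then $\beta=1$. This order is optimal for fixed $\delta$: the $s_2$ largest entries of any column of a unitary matrix have norm at least $\sqrt{s_2/m}$, so $s_2\le\delta^2m$ is necessary. The theorem also allows $\delta$ to be a small negative power of $m$.

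*Proof:* We have $N=\ell(kt+1)$, and we will choose $C$ large enough that $p\ge p_0$. By (1), it suffices to bound $\|(\mathbf U\mathbf x)_B\|_2$ for a unit vector $\mathbf x\in\mathbb C^m$ with at most $m^\alpha$ nonzero entries. Let $\mathbf U_w$ and $\mathbf U_{w,y}$ be the groups of rows with the indicated indices. We discard a different part of $\mathbf x$ in each group and bound a fourth moment of the rest.

*Step 1: the coarse projections.* Let $S\subset G$ be the set of all $a$ that occur in the support of $\mathbf x$, and take the sets $S_w$ of Lemma 4. Let $\mathbf x^w$ be the restriction of $\mathbf x$ to the indices with $a\in S_w$.

For fixed $w$, steps (8)–(10) preserve norms. By (5), Lemma 1 applies to the sum (7), and so

$$\|\mathbf U_w(\mathbf x-\mathbf x^w)\|_2^2\le\frac2D\|\mathbf x-\mathbf x^w\|_2^2 .$$

Each entry of $\mathbf x$ is discarded for fewer than $t$ values of $w$. Therefore

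$$\sum_w\|\mathbf U_w(\mathbf x-\mathbf x^w)\|_2^2\le\frac{2t}D.\tag{11}$$

*Step 2: the fine hash functions.* Fix $w$. By (5), Lemma 5 applies to $T=\rho_w(S_w)$. Let $\mathbf x^{w,y}$ be the restriction of $\mathbf x^w$ to the indices with $\rho_w(a)\in T_y$.

Consider any restriction $\mathbf z$ of $\mathbf x^w$ that involves only one value of $c$. Index its nonzero entries by $j=(d,a)$, and put $(u_j,v_j)=O_y\rho_w(a)$. For the input $\mathbf z$, equations (7)–(9) give

$$g''_{w,y}=\frac{\omega^{wc}\,\theta}{\sqrt{Dq}}\sum_jz'_j\,\psi(u_j\cdot\xi_1+v_j\cdot\xi_2)\,\gamma_{d,a_0}(\zeta).\tag{12}$$

Here $z'_j=\psi(dy)z_j$, and $\theta$ is a quadratic phase in $(\xi_1,\xi_2,\zeta)$ depending only on $w,y,c$.

Group the indices $j$ into *classes* according to the value of $\rho_w(a)$. By Lemma 4 and (5), a class has at most $qDm^{\alpha/t}\le q^{k/2}$ members. Their pairs $(d,a_0)$ are distinct because $P_w$ is injective. Lemma 1 thus gives, for each class $J$,

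$$\Big\|\sum_{j\in J}z'_j\gamma_{d,a_0}\Big\|_{L^2}^2\le2\sum_{j\in J}|z_j|^2.\tag{13}$$

Different classes carry different characters of $(\xi_1,\xi_2)$. Hence $\|\mathbf U_{w,y}\mathbf z\|_2^2\le2\|\mathbf z\|_2^2/(Dq)$. Splitting $\mathbf x^w-\mathbf x^{w,y}$ according to $c$ and using the Cauchy–Schwarz inequality yields

$$\|\mathbf U_{w,y}(\mathbf x^w-\mathbf x^{w,y})\|_2^2\le\frac2q\|\mathbf x^w-\mathbf x^{w,y}\|_2^2 .$$

Each entry is discarded for at most $2n^2\ell h$ values of $y$. Since $h/q=1/p\le D^{-2}$, we obtain

$$\sum_{w,y}\|\mathbf U_{w,y}(\mathbf x^w-\mathbf x^{w,y})\|_2^2\le\frac{4n^2\ell D}p\le\frac{4n^2\ell}D.\tag{14}$$

*Step 3: the fourth moment.* Now let $\mathbf z$ be the part of $\mathbf x^{w,y}$ with a given $c$. By Lemma 5, different classes have different $u_j$, and they also have different $v_j$.

Write $\eta=(\xi_2,\zeta)$. The quadratic phase in (12) factors as

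$$\theta(\xi_1,\eta)=\theta_1(\xi_1)\,\theta_2(\eta)\,\psi(\lambda(\xi_1)\cdot\eta),$$

with quadratic phases $\theta_1,\theta_2$ and a linear map $\lambda$. For fixed $\xi_1$, the first factor is a unimodular constant, and the last merely translates the Fourier transform in (10). Neither affects the $L^4$ norm. Consequently,

$$(Dq)^2\|f_{w,y}\|_{L^4}^4=\mathbb E_{\xi_1}\mathbb E_b\Big|\sum_jz'_j\,\psi(u_j\cdot\xi_1)\,\tilde g_j(b)\Big|^4,\tag{15}$$

where $g_j(\eta)=\theta_2(\eta)\psi(v_j\cdot\xi_2)\gamma_{d,a_0}(\zeta)$. These are quadratic phases on $V$ that do not depend on $\xi_1$.

Expand (15) and apply (6). The two products of inner products contribute

$$2\,\mathbb E_{\xi_1}\Big\|\sum_jz'_j\psi(u_j\cdot\xi_1)g_j\Big\|_{L^2}^4\le8\|\mathbf z\|_2^4 .$$

Indeed, different classes are orthogonal in $\xi_2$, the value $u_j$ is constant on each class, and (13) applies.

The error terms from (6) do not depend on $\xi_1$. The average over $\xi_1$ therefore removes all of them except those with $u_{j_1}+u_{j_2}=u_{j_3}+u_{j_4}$. Put $\varphi(u)=\sum_{j:\,u_j=u}|z_j|$. By Young's inequality, the remaining errors total at most

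$$p|V|^{-1/2}\|\varphi*\varphi\|_2^2\le p|V|^{-1/2}\|\varphi\|_1^2\|\varphi\|_2^2 .$$

The support bound gives $\|\varphi\|_1^2\le m^\alpha\|\mathbf z\|_2^2$. Each $u$ belongs to at most one class, so $\|\varphi\|_2^2\le q^{k/2}\|\mathbf z\|_2^2$. Using $|V|=q^{n-r+k}$ and (4), we bound the errors by

$$q^{1-(n-r)/2}m^\alpha\|\mathbf z\|_2^4\le m^{(3\alpha-1)/2+\varepsilon}\|\mathbf z\|_2^4\le m^{1-\beta}\|\mathbf z\|_2^4 .$$

Thus (15) is at most $9m^{1-\beta}\|\mathbf z\|_2^4$.

We now add the $D$ parts of $\mathbf x^{w,y}$ by the triangle inequality. Their norms sum to at most $\sqrt D$. For the input $\mathbf x^{w,y}$ this gives $\|f_{w,y}\|_{L^4}^4\le9m^{1-\beta}/q^2$, and hence

$$\sum_{w,y}\|\mathbf U_{w,y}\mathbf x^{w,y}\|_4^4\le\frac{Dq}{|G|}\cdot\frac{9m^{1-\beta}}{q^2}=\frac{9D^2}{m^\beta}.\tag{16}$$

*Step 4: conclusion.* In row group $(w,y)$, write

$$\mathbf x=(\mathbf x-\mathbf x^w)+(\mathbf x^w-\mathbf x^{w,y})+\mathbf x^{w,y}.$$

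Apply (11) and (14) to the first two parts, and (16) with Hölder's inequality to the third. For every set $B$ of rows,

$$\|(\mathbf U\mathbf x)_B\|_2\le\frac{C_1}{\sqrt D}+\Big(\frac{9D^2|B|}{m^\beta}\Big)^{1/4},\qquad C_1=\sqrt{2t}+2n\sqrt\ell .$$

Choose $C=\max\{4C_1^2,p_0\}$ and $c_0=1/(576C^2)$. Since $C\delta^{-2}\le D\le2C\delta^{-2}$, both terms are at most $\delta/2$ when $|B|\le c_0\delta^8m^\beta$. ■

The two levels of hashing have different roles. The sum over $c$ costs a power of $D$, which is harmless because $D$ is bounded for fixed $\delta$. The sum over $d$ has unbounded length, but its chirps involve only $\zeta$. They therefore preserve the exact cancellation in $\xi_1$ and can be kept inside the fourth moment.

## V. APPLICATION: CORRECTING A CONSTANT FRACTION OF GROSS ERRORS

Suppose a sparse message $\mathbf x_1$ is sent as $\mathbf U\mathbf x_1$, and interference $\mathbf x_2$ of arbitrary amplitude affects some unknown samples. The receiver observes $\mathbf y=\mathbf U\mathbf x_1+\mathbf x_2$. It is known that a small constant in Definition 1 permits recovery by weighted $\ell_1$ minimization [18], [19]. We include the short argument for two bases.

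**Corollary 8:** *Take $\Phi$ from Theorem 7 with $\delta<1/2$. Let $s_1,s_2$ be positive integers with $2s_1\le m^\alpha$ and $2s_2\le c_0\delta^8m^\beta$. If $\mathbf x_i$ is $s_i$-sparse for $i=1,2$, then $(\mathbf x_1,\mathbf x_2)$ is the unique minimizer of*

$$\frac{\|\mathbf z_1\|_1}{\sqrt{s_1}}+\frac{\|\mathbf z_2\|_1}{\sqrt{s_2}}\quad\text{subject to}\quad\mathbf U\mathbf z_1+\mathbf z_2=\mathbf y .$$

*Proof:* Write a minimizer as $(\mathbf x_1+\mathbf e_1,\mathbf x_2+\mathbf e_2)$. Then $\mathbf e_2=-\mathbf U\mathbf e_1$ and $\mathbf e_1=-\mathbf U^*\mathbf e_2$. Let $\sqrt{s_i}\,\tau_i$ be the $\ell_1$ norm of $\mathbf e_i$ outside $\operatorname{supp}\mathbf x_i$. Let $\sigma_i$ be the $\ell_2$ norm of $\mathbf e_i$ on $\operatorname{supp}\mathbf x_i$ together with its $s_i$ largest other entries.

Minimality gives $\tau_1+\tau_2\le\sigma_1+\sigma_2$. Cut the remaining entries of $\mathbf e_i$, in decreasing order of magnitude, into blocks of size $s_i$. The $\ell_2$ norms of these blocks sum to at most $\tau_i$. By (1),

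$$\sigma_2\le\delta(\sigma_1+\tau_1),\qquad\sigma_1\le\delta(\sigma_2+\tau_2).$$

Hence $\sigma_1+\sigma_2\le2\delta(\sigma_1+\sigma_2)$, and all four quantities vanish. ■

For $\alpha<1/3$, a message with $m^\alpha/2$ active symbols is thus recovered exactly even when a small constant fraction of the samples is corrupted.

## VI. CONCLUSION & OUTLOOK

Theorem 7 gives the RIP at linear total sparsity for a deterministic pair of orthonormal bases, with any exponent below $1/3$ for the smaller part of the support. It has three limitations:

- The smaller part must lie in the first basis, and we make no claim about unrestricted supports.
- The matrix differs from that of [7], so the character sum problem discussed there is unaffected.
- The constant $c_0$ is small, and the polynomial running time in Lemma 6 has high degree.

The exponent $1/3$ comes from Step 3. Hashing uses a factor of about $s_1$ in the dimension and leaves about $s_1^3$ quadruples. Estimating their errors in absolute value requires $s_1\lesssim\sqrt{m/s_1}$. A larger exponent would need fewer surviving quadruples or cancellation among them.

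**Problem 1:** For every $\alpha<1/2$ and $\delta>0$, construct in deterministic polynomial time pairs of orthonormal bases with $\delta_{m^\alpha,\,cm}\le\delta$ for some $c=c(\alpha,\delta)>0$.

## REFERENCES

[1] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[2] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova, "Explicit constructions of RIP matrices and related problems," *Duke Math. J.*, vol. 159, pp. 145–185, 2011.

[3] K. Ford, D. Kutzarova, and G. Shakan, "Explicit RIP matrices: an update," arXiv:2108.01794.

[4] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475, 2026.

[5] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, pp. 906–931, 1989.

[6] C. Studer, P. Kuppinger, G. Pope, and H. Bölcskei, "Recovery of sparsely corrupted signals," arXiv:1102.1621.

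[7] A. Kaplan, V. Pohl, and H. Boche, "Deterministic matrices with a restricted isometry property for partially structured sparse signals," in *Proc. SampTA*, 2019.

[8] A. A. Karatsuba, "Arithmetic problems in the theory of Dirichlet characters," *Russian Math. Surveys*, vol. 63, pp. 641–690, 2008.

[9] A. Cochrane, "Breaking the square-root barrier for Paley cliques and bilinear character sums," arXiv:2612.36673, 2026.

[10] H. Davenport and P. Erdős, "The distribution of quadratic and higher residues," *Publ. Math. Debrecen*, vol. 2, pp. 252–265, 1952.

[11] P. Indyk, "Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$," in *Proc. STOC*, 2007.

[12] V. Guruswami, J. R. Lee, and A. Razborov, "Almost Euclidean subspaces of $\ell_1^N$ via expander codes," *Combinatorica*, vol. 30, pp. 47–68, 2010.

[13] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, no. 4, 2009.

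[14] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, pp. 567–583, 1986.

[16] R. Lidl and H. Niederreiter, *Finite Fields*. Cambridge University Press, 1997.

[17] M. Cheraghchi, "Applications of derandomization theory in coding," Ph.D. dissertation, EPFL, 2010.

[18] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," *Constr. Approx.*, vol. 37, pp. 73–99, 2013.

[19] B. Adcock, A. Bao, J. D. Jakeman, and A. Narayan, "Compressed sensing with sparse corruptions: Fault-tolerant sparse collocation approximations," arXiv:1703.00135.
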